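\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Maximum Stable Matchings in Random Markets with Ties of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a market with $n$ men and $n$ women in which every man strictly ranks $d$ random women, where $d\to\infty$ and $d\le\ln^3 n$. The women rank their applicants at random. If their lists are strict, it is known that about $ne^{-\sqrt d}$ men stay single for $d=o(\log^2 n)$, and that perfect stable matchings appear at $d\approx\ln^2 n$. We show that if their lists consist of ties of a fixed size $L\ge2$, then with high probability a largest stable matching leaves $\lfloor n\exp(-\Theta(d/\log d))\rfloor$ men single. A polynomial-time algorithm attains this bound. In particular, the threshold for a perfect stable matching drops to $\Theta(\log n\log\log n)$.
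\end{abstract}

\section{Introduction}

A stable matching instance is a bipartite graph whose two sides are called \emph{men} and \emph{women}. Everybody ranks his or her neighbours, possibly with ties. An edge \emph{blocks} a matching if each endpoint is single or strictly prefers the edge to its current one, and a matching is \emph{stable} if no edge blocks it. One obtains a stable matching by breaking the ties and running the algorithm of Gale and Shapley~\cite{GS}. Its size depends on how the ties are broken. Maximizing the size is NP-hard even if only the women have ties and these have size two~\cite{MIIMM}.

The worst case of this problem has been studied closely. There are $3/2$-approximation algorithms~\cite{Kiraly,McDermid,Paluch}, and this factor is optimal under the Small Set Expansion Hypothesis~\cite{DMM}. For ties of size at most $L$, Koenemann, Pashkovich and Tofigzade~\cite{KPT} obtained the factor $(3L-2)/(2L-1)$. Lam and Plaxton~\cite{LP} obtained $1+(1-1/L)^L$ when such ties occur on one side only.

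These guarantees do not say how many people a careful use of short ties can place in a typical market. For strict preferences, typical markets are well understood. Suppose that $n$ men each list $d$ random women out of $n$. Kanoria, Min and Qian~\cite{KMQ} showed that $n\exp(-(1+o(1))\sqrt d)$ men stay single when $d\to\infty$ and $d=o(\log^2 n)$. Potukuchi and Singh~\cite{PS} located the threshold for a perfect stable matching at $\ln^2 n$. Without stability, only a fraction of about $e^{-d}$ has to stay single; see Aguiar and Hong~\cite{AH} for this comparison. Random instances with ties were studied experimentally by Gent and Prosser~\cite{GP}, and Pittel~\cite{Pittel} estimated the expected number of stable matchings under random partial orders. We know of no earlier estimate for the largest stable matching in a sparse random market with short ties.

\subsection{Our Contribution}

The random instance $I(n,d,L)$ has $n$ men and $n$ women. Each man independently draws a uniformly random strict list of $d$ distinct women. Each woman independently orders the men who list her uniformly at random, and cuts this order into consecutive ties of size $L$; the last tie may be shorter. Breaking all ties by independent lotteries gives exactly the strict market of~\cite{KMQ}. We write w.h.p.\ for ``with probability tending to $1$ as $n\to\infty$''.

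\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. Let $d\to\infty$, $d\le\ln^3 n$ and $L\ge2$. On $I(n,d,L)$, the randomized algorithm of Section~\ref{sec:alg} runs in time $n\,d^{O(1)}$ and outputs a stable matching that w.h.p.\ leaves at most $n\exp(-c\,d/\ln d)$ men single.
\end{theorem}

The order of the exponent is best possible, even for much longer ties.

\begin{theorem}\label{thm:lower}
Fix $0<\gamma<1$ and $\varepsilon>0$. Let $d\to\infty$, $d\le\ln^3 n$ and $L\le d^{1-\gamma}$. Then w.h.p.\ every stable matching of $I(n,d,L)$ leaves at least
\[
\Big\lfloor n\exp\Big(-\frac{(1+\varepsilon)\,d}{\gamma\ln d}\Big)\Big\rfloor
\]
men single.
\end{theorem}

Comparing the two bounds with $1$, and taking $\gamma$ close to $1$, gives the threshold.

\begin{corollary}
Fix $L\ge2$ and $\varepsilon>0$, and let $d\to\infty$. If $d\le(1-\varepsilon)\ln n\ln\ln n$, then w.h.p.\ $I(n,d,L)$ has no perfect stable matching. If $(2/c)\ln n\ln\ln n\le d\le\ln^3 n$, then w.h.p.\ the algorithm finds one.
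\end{corollary}

Thus ties of size two on one side raise the exponent from $\sqrt d$ to $\Theta(d/\log d)$, and ties of size $d^{0.99}$ can improve only the constant. Above the threshold, the NP-hard problem is solved exactly on almost all instances.

We do not determine the constant in the exponent. Our constants are very large, so the results are purely asymptotic. The matching of Theorem~\ref{thm:upper} remains stable if ties are also introduced into the men's lists, but Theorem~\ref{thm:lower} needs these lists to be strict.

Our algorithm follows the rejection chains of Gale and Shapley, and backtracks when a chain would leave a man single. It then sends the chain elsewhere by reopening an earlier tie, and \emph{freezes} the women who led to the dead end. Frozen women are new dead ends, so their number grows exponentially as the market evolves. The main technical point is that the rate of this growth can be made arbitrarily small. The reason is that earlier chains leave behind short \emph{escape routes}, and that routes of length $k$ contribute on the order of $1/k$ to the chance of an escape. Since the harmonic series diverges, ties of size two are enough.

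Rematching people along ties is a familiar idea; see Erdil and Ergin~\cite{EE} and the bounce and forward steps of~\cite{KPT}. We reveal a random instance one proposal at a time, following Wilson~\cite{Wilson} and Knuth~\cite{Knuth}, and use the switching method~\cite{McKay}. The proof of Theorem~\ref{thm:lower} combines a deletion rule in the style of Irving~\cite{Irving} with the count of consecutive rejections in~\cite{KMQ,PS}. In effect, ties act there like the surplus of women studied in~\cite{PS}.

\section{Algorithm for Random Instances with Ties}\label{sec:alg}

We first order each tie uniformly at random and cut it, from the top, into pairs and at most one singleton. A matching that is stable after this refinement was also stable before it. Until Section~\ref{sec:tight}, all ties therefore have size at most two.

The positions in a woman's list are her \emph{slots}, and each slot holds one edge. A slot is \emph{better} than another slot of the same woman if it lies in an earlier tie. There are $N=nd$ slots in total. We use the parameters
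\begin{gather*}
\kappa=1/160,\qquad C=10^4,\qquad m=d^4,\qquad \Lambda=d^7,\\
\rho_0=\min\Big\{80\ln n,\ \frac{d}{C\ln d}\Big\},\qquad \rho_1=C\ln d,\qquad t_0=N/\rho_0,\qquad t_1=N/\rho_1,
\end{gather*}
and an absolute constant $K$ that is fixed in Lemma~\ref{lem:rates}. We ignore the rounding of times, and all estimates assume that $n$ is large.

\subsection{How men propose}

A man proposes along his edges in order, at most once along each. A slot is \emph{used} once a proposal has been made along its edge. The \emph{time} $t$ is the number of proposals so far, and we always write $\rho=N/t$. A man is \emph{late} if he has made more than $d/2$ proposals. Some edges will be labelled \emph{rejected}. This label stays even if the edge later enters the current matching $M$ again.

Proposals are organized in \emph{chains}. A chain has a single man as its \emph{head}, and a \emph{log} of moves that can still be undone. Each move concerns one woman and may come with an escape route. A woman is \emph{reserved} by a chain as long as she occurs in its log, in a move or on a route. A woman may also be \emph{frozen}, and this is permanent. She is \emph{ordinary} if she is matched and neither reserved nor frozen.

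\subsection{How women decide}

\begin{definition}
An \emph{escape route} for a woman $b$ is a sequence of distinct ordinary women $b_0,\dots,b_k=b$ with $1\le k\le K$ such that, with $a_i=M(b_{i+1})$ for $0\le i<k$:
\begin{enumerate}
\item each edge $(a_i,b_i)$ is rejected;
\item $b_0$ is indifferent between $a_0$ and $M(b_0)$;
\item for $0<i<k$, no used slot of $b_i$ other than that of her partner is better than $(a_i,b_i)$;
\item the numbers of slots of $b_i$ that are at least as good as $(a_i,b_i)$, for $0\le i<k$, sum to at most $\rho^{3/2}$.
\end{enumerate}
\end{definition}

Suppose that $a_{k-1}$ has just lost $b$. To \emph{take} the route means to match $a_i$ with $b_i$ for all $i<k$. The former partner of $b_0$ becomes the head. His edge to $b_0$ is labelled rejected, and no other edge is.

Now let the head $a$ of a chain $P$ propose to a woman $b$.

\smallskip\noindent\textbf{Wait step.}
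If $b$ is reserved by a chain that is currently being advanced, including $P$ itself, we have a \emph{collision}. Then $b$ is frozen and $P$ backtracks, and the proposal is not considered further. If $b$ is reserved by any other chain $Q$, the proposal waits while we run the procedure \textsc{Advance}$(Q)$ described below. This releases $b$.

\smallskip\noindent\textbf{Decision step.}
We apply the first of the following rules that fits.
\begin{enumerate}
\item If $b$ has a partner at least as good as $a$, then $(a,b)$ is rejected.
\item If $b$ is frozen, then $P$ backtracks.
\item If $b$ is single, she is matched with $a$. The chain $P$ is \emph{finished} and disappears together with its log.
\item Otherwise $b$ is ordinary and we log a \emph{move}. If $b$ has an escape route, we record one and call the move \emph{open}. Then $a$ replaces the partner of $b$, who is rejected and becomes the head.
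\end{enumerate}
In the last two cases, $b$ is frozen if $a$ is late.

\smallskip\noindent\textbf{Backtrack step.}
A chain backtracks in the two situations above, and also when its head has no edge left. We undo all moves after the last open move in reverse order, together with the routes taken at them. These moves leave the log and their women are frozen. We then take the route $b_0,\dots,b_k$ of the last open move and freeze $b_0,\dots,b_{k-1}$. That move stays in the log but is no longer open. If the log has no open move, we instead \emph{abort}, as described below.

\subsection{The algorithm}

\noindent\textbf{Stage 1.}
Run the Gale--Shapley algorithm until time $t_0$, or until it stops. Men enter one at a time, a rejected man proposes next if he can, and a woman keeps her partner in case of a tie. Afterwards, freeze all women of degree more than $2d$ and all women with a late partner. Every single man who is not late becomes the head of a chain with an empty log.

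\smallskip\noindent\textbf{Stage 2.}
The procedure \textsc{Advance}$(P)$ lets the successive heads of $P$ propose until $P$ is finished or its log has $2m$ open moves. In the latter case, it erases all moves before the $(m+1)$st open move from the log, which makes them permanent.

A \emph{round} is a top-level call of \textsc{Advance} together with its nested calls. A round is also aborted if it is about to make more than $\Lambda$ proposals. On an abort the round ends, and all chains that are being advanced are discarded. The women reserved by them are frozen, their heads stay single, and $M$ is left as it is.

We first run one \emph{initial} round for every chain. Then we run further rounds on arbitrary chains, until no chain is left or $t\ge t_1$.

\smallskip\noindent\textbf{Stage 3.}
Starting from $M$, run the Gale--Shapley algorithm without regard to frozen or reserved women. Single men start again at the top of their lists, displaced men continue downwards, and women keep their partners in case of a tie. Output the result.

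\subsection{Stability of output matching}

Stage~2 is well defined. Indeed, every man affected by the log of a chain is its head or the partner of a woman it reserves, so no other chain moves him. Moreover, a call of \textsc{Advance} starts with at most $m$ open moves. When it returns, every move that was in the log at its start has therefore been undone or erased, as the wait step requires.

\begin{lemma}\label{lem:inv}
The following hold before each proposal of Stage~2 and at its end.
\begin{enumerate}
\item[(a)] An ordinary woman has no used slot better than that of her partner. He is not late, and his edge to her is not rejected.
\item[(b)] A man proposes only if all his earlier proposals are rejected. A man is not late when he starts a turn as head.
\item[(c)] If $(a,b)$ is rejected, then $b$ has a partner at least as good as $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on time. A woman who is not frozen has never been affected by an undone move, a taken route, a collision, an abort or a late partner. If she is not reserved either, then all her proposals have been decided by the Gale--Shapley rule. This gives (a).

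Apart from the initial heads, a new head has just been rejected by a woman who was ordinary when she was reserved. By (a) he is not late and this was his latest proposal. This gives (b).

Statement (c) is true when the edge is rejected. A woman can get a worse partner only when her move is undone or her route is taken. While she is reserved, no edge of hers is rejected, except that of the partner whom her move or route displaces. Undoing her move restores the partner she had when she was reserved. Taking her route preserves (c) by conditions 2 and 3 of the definition, and by (a).\qed
\end{proof}

\begin{lemma}\label{lem:stable}
The output is stable, and it matches every woman who was matched at some earlier time.
\end{lemma}
\begin{proof}
No step makes a woman single. By Lemma~\ref{lem:inv}(b) and (c), at the end of Stage~2 every woman whom a matched man prefers to his partner has a partner at least as good as him. Stage~3 only improves the women's partners and preserves this property. A man who is single at the end has been turned down or displaced by all women on his list. Hence no edge blocks.\qed
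\end{proof}

\subsection{Running time}

Each stage makes at most $N$ proposals, and each move is undone or erased at most once. We find an escape route by going backwards from $b$, with at most $d$ choices in each of at most $K$ steps. Since ordinary women have degree at most $2d$, the total time is $O(Nd^{K+1})$.

\section{Tight Analysis}

The algorithm makes progress simply by making proposals, since almost every woman has received one by time $t_1$. We must show that hardly any chain is aborted before then. For this we keep the frozen women rare.

\subsection{Analytical techniques}

Put $\Delta=\ln^4 n$. The degree of a woman is binomial with mean $d$. By the Chernoff and Markov inequalities, w.h.p.\ all degrees are at most $\Delta$ and
\begin{equation}\label{eq:deg}
|\{b:\deg b<d/2\}|+\sum_{b:\ \deg b>2d}\deg b\ \le\ ne^{-d/10}.
\end{equation}
We condition on a degree sequence with these properties. The instance is then a uniformly random bijection between the $N$ positions of the men and the $N$ slots, subject to having no parallel edges.

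A proposal reveals the slot paired with the next position of a man. Stages 1 and 2 depend only on the degrees and on the revealed pairs. The next two lemmas hold for any process with this property. If the process stops early, we go on revealing pairs arbitrarily for the sake of the analysis.

\begin{lemma}\label{lem:uniform}
Let $t\le N/2$ and condition on the past. The next proposal uses a given unused slot with probability at most $(1+\eta)/(N-t)$, where $\eta=O(\Delta^2/N)$. The probability is at least $(1-\eta)/(N-t)$ unless the proposer has already proposed to the owner of the slot.
\end{lemma}
\begin{proof}
Let $u$ be the position, of man $a$, and let $x$ be the slot, of woman $b$. A \emph{switch} replaces two unrevealed pairs $(u,x),(u',x')$ by $(u,x'),(u',x)$, or conversely.

An instance containing $(u,x)$ allows at least $N-t-2\Delta^2$ switches that create no parallel edge. The result determines both the instance and the switch. So $(u,x)$ has probability at most $1/(N-t-2\Delta^2)$. This bound holds for any set of $t\le 3N/4$ revealed pairs.

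Conversely, switching to $(u,x)$ is possible unless $a$ and $b$ are adjacent, or the man paired with $x$ is adjacent to the woman paired with $u$. By the upper bound, both events have probability $O(\Delta^2/N)$; for the second, first reveal all edges of that woman. Each instance containing $(u,x)$ arises from fewer than $N-t$ switches. The lower bound follows.\qed
\end{proof}

\begin{lemma}\label{lem:avoid}
\begin{enumerate}
\item[(a)] Let $s\le t\le N/2$, and let $X$ be a set of slots of at most two women that is unused at time $s$. Given the past, $X$ is unused at time $t$ with probability $(1\pm n^{-0.9})\big(\frac{N-t}{N-s}\big)^{|X|}$.
\item[(b)] Fix some women, and for each of them a set $X_b$ of her slots. With probability at least $1-n^{-0.4}$, at all times $t\le N/2$ the number of unused sets $X_b$ is within $n^{0.9}$ of $\sum_b(1-t/N)^{|X_b|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
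(a) As long as $X$ is unused, the proposal at time $j$ uses it with probability $(1\pm\eta)|X|/(N-j)$. The only exceptions are at most $2\Delta d$ proposals by neighbours of the two women, where we have just the upper bound. Along every history, the probabilities of avoiding $X$ therefore multiply to
\[
(1\pm O(\Delta^3/N))\prod_{j=s}^{t-1}\Big(1-\frac{|X|}{N-j}\Big)=(1\pm O(\Delta^3/N))\prod_{i=0}^{|X|-1}\frac{N-t-i}{N-s-i}.
\]
This gives (a).

(b) By (a), the count at a given time has variance $O(n^{1.1})$. Apply Chebyshev's inequality at all multiples of $\lfloor n^{0.8}\rfloor$. Between two such times, the count and the sum each change by at most $n^{0.8}$.\qed
\end{proof}

\subsection{Typical states}

Let $z_b$ be the number of slots of $b$ that are better than all her used slots; if she has no used slot, then $z_b=\deg b$. If she has a used slot, we call these $z_b$ slots \emph{improving}. An unused slot in her best used tie is a \emph{tie slot}. We use the same two words for proposals along such slots.

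\begin{lemma}\label{lem:typical}
W.h.p.\ the following hold at all times $t\in[t_0/2,2t_1]$.
\begin{enumerate}
\item[(T1)] $\sum_b z_b=(1+o(1))n\rho$ and $\sum_b(z_b+2)^2\le3n\rho^2$.
\item[(T2)] At least $n/3$ women have $z_b\ge\rho$.
\item[(T3)] There are at least $n/4$ tie slots.
\item[(T4)] At most $nd^{-100}$ women have no used slot.
\item[(T5)] If $t\in[t_0,t_1]$, then at most $ne^{-\rho/40}$ men have become late in Stages 1 and~2.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q=1-1/\rho$. In this range of times, $\rho\to\infty$ and $q^{d/2}\le d^{-C/4}$. Let $y_b$ be the number of slots of $b$ before her first used one, so that $y_b-1\le z_b\le y_b$. We apply Lemma~\ref{lem:avoid}(b) to the first $j$ slots of the women, for each $j\le\Delta$. It shows that at most $nq^j+n^{0.9}$ women have $y_b\ge j$. It also shows, for $j\le d/2$, that among the $n'=(1-o(1))n$ women of degree at least $d/2$ this number is $n'q^j\pm n^{0.9}$.

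Summing over $j$ gives $\sum y_b=(1+o(1))n\rho$ and $\sum y_b^2\le(2+o(1))n\rho^2$, and hence (T1). Taking $j=\lceil\rho\rceil+1$ gives (T2), because $1/e>1/3$. Taking $j=\lfloor d/2\rfloor$ and using~\eqref{eq:deg} gives (T4).

Let $J$ be the set of all $j\le d/2-1$ such that positions $j$ and $j+1$ form a tie. It contains one of any three consecutive integers in this range. A woman of degree at least $d/2$ with $y_b\in J$ has a tie slot. The number of such women is $n'\sum_{j\in J}q^j(1-q)-o(n)\ge(1/3-o(1))n$, which proves (T3).

For (T5), fix a man $a$ and an integer $r$ with $\lfloor\rho_1\rfloor\le r\le\rho_0$. Consider a proposal of $a$ made by time $N/r$, at a moment when at least $n/3$ women have $z_b\ge r$. With probability at least $(1-o(1))r/(3d)$, it uses one of the first $r$ slots of such a woman. At most $r$ other slots of hers are at least as good, and these are unused. By Lemma~\ref{lem:avoid}(a), they stay unused until time $N/r$ with probability at least $1/e-o(1)$. In that case the edge is not rejected by time $N/r$, so $a$ makes no further proposal by then.

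Each such proposal is thus followed by another one with conditional probability at most $1-r/(9d)$. The numbers $z_b$ only decrease. Hence the probability that (T2) holds at time $N/r$ and $a$ is late by then is at most
\[
(1-r/(9d))^{\lfloor d/2\rfloor}\le e^{-r/20}.
\]
By Markov's inequality, (T2) holds and more than $ne^{-(r+1)/40}$ men are late at time $N/r$ with probability at most $e^{-(r-1)/40}$. The sum of these bounds over $r$ is $o(1)$. Now take $r=\lfloor\rho\rfloor$.\qed
\end{proof}

By (T1), (T4) and~\eqref{eq:deg}, there are $(1+o(1))n\rho$ improving slots.

\subsection{Traces}

We now identify the patterns in the sequence of used slots that give rise to escape routes. Cut time into consecutive \emph{blocks} of $d$ proposals. Suppose that the first half of a block contains a tie proposal. Let the first one go to $b_0$, and let the subsequent improving proposals in the block go to $b_1,b_2,\dots$. Let $X_i$ be the set of slots of $b_i$ that are at least as good as her best used slot just before this proposal.

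\begin{definition}
The sequence $b_0,\dots,b_k$ is a \emph{$k$-trace at time $t$} if
\begin{enumerate}
\item $|X_0|+\dots+|X_k|\le90k\rho$;
\item $z_{b_k}\ge\rho/10$ just after the proposal to $b_k$;
\item for each $i$, no slot of $X_i$ is newly used between the proposal to $b_i$ and time $t$.
\end{enumerate}
\end{definition}

A later tie proposal or improving proposal to $b_i$ would use a slot of $X_i$. So the women of a trace are distinct, and different $k$-traces at time $t$ are disjoint. For the same reason, the last woman of a trace determines both its block and $k$.

\begin{lemma}\label{lem:traces}
W.h.p., for all $t\in[t_0,t_1]$ and $1\le k\le K$, at least $n/(30000\,k\rho)$ of the $k$-traces at time $t$ lie in blocks after time $t/2$.
\end{lemma}
\begin{proof}
Fix $t$ and $k$, and put $h=1/(720k)$. The interval $[(1-h)t,t]$ contains at least $hn/\rho-2$ blocks. Condition on the past at the start of one of them, and suppose that (T1)--(T4) hold there. The quantities in these statements change by $o(n)$ during the block.

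Each proposal is a tie proposal with probability at least $1/(5d)$. So the first half of the block contains one with probability at least $1/11$. Each proposal is improving with probability at least $\rho/(2d)$. So $k$ improving proposals follow within the block with probability $1-o(1)$.

By Lemma~\ref{lem:uniform}, a tie proposal is almost uniform among the tie slots, and an improving proposal is almost uniform among the improving slots. A woman has at most one tie slot, and $|X_i|\le z_{b_i}+2$. So (T1) and (T3) give $\E|X_0|\le5\rho$ and $\E|X_i|\le4\rho$ for $i\ge1$. Condition~1 therefore fails with probability at most $1/10$. Condition~2 fails only if the slot is among the first $\rho/10+2$ slots of its owner, which has probability at most $1/8$. Condition~3 fails within the block with probability $o(1)$. Altogether, with probability at least $1/15$ the block \emph{succeeds}, meaning that it satisfies all three conditions up to its own end.

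By Azuma's inequality, the probability that (T1)--(T4) hold throughout and fewer than $S=\lfloor hn/(20\rho)\rfloor$ blocks succeed is $e^{-\Omega(n/d)}$. Follow the first $S$ successful sequences until time $t$. A proposal destroys at most one of them, and does so with probability at most $2\cdot90k\rho S/N$. There are at most $hN/\rho$ proposals. So the number destroyed is dominated by a binomial variable with mean $S/4$, and it is at most $S/2$ except with probability $e^{-\Omega(n/d)}$. Finally, $S/2\ge n/(30000k\rho)$. A union bound over $t$ and $k$ completes the proof.\qed
\end{proof}

\subsection{Cost}

While a woman is reserved, she has at most two possible partners: the one before and the one after her move or route. Her \emph{weight} is the number of her slots that are at least as good as the worse of the two. She keeps this weight if she is frozen. A woman who is frozen without having been reserved at that moment has weight equal to her degree.

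If a frozen woman has weight $w$, her first $w$ slots are \emph{blocked}. They include all slots that are better than her partner, now or later in Stage~2. Let $F$ be the number of blocked slots. The \emph{cost} of the current state is
\[
\Phi=F\,e^{\kappa\rho}.
\]
Note that $e^{\kappa\rho}\le e^{\kappa\rho_0}\le\sqrt n$ in Stage~2. A proposal in Stage~2 is \emph{bad} if it uses a blocked slot or goes to a reserved woman.

\begin{definition}
A round is \emph{good} if all earlier rounds are good and the following hold at its start: the conclusions of Lemmas~\ref{lem:typical} and~\ref{lem:traces} have held so far, there have been at most $n/d^3$ bad proposals, and $\Phi\le n$.
\end{definition}

Within a round, $\rho$ changes only by a factor $1+o(1)$, and the symbol refers to its value at the start. Put $B=d^{16}$, $\theta=d^{-40}$ and $H=80/\kappa$.

\begin{lemma}\label{lem:rates}
If $K$ is a sufficiently large absolute constant, then a good round increases $F$ by at most $B$. Moreover, given the past, each of its proposals
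\begin{enumerate}
\item[(a)] is bad or finishes a chain with probability at most $\theta$, and is a collision with probability at most $2B/N$;
\item[(b)] uses an improving slot of an ordinary woman with probability at least $\rho/(2d)$;
\item[(c)] leads to an open move with probability at least $H/(2d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Between rounds, a log consists of moves from a single call. So a log never has more than $2\Lambda$ moves. A round advances at most $\Lambda+1$ chains, and reserved women have degree at most $2d$. The women who are reserved by these chains or frozen during the round therefore have $O(\Lambda^2d)\le B$ slots. This gives the bounds on $F$ and on collisions.

By (T4) at time $t_0$, there are at most $nd^{-100}$ chains. So at most $nd^{-90}$ slots belong to reserved women or to single women who are not frozen. Also $F\le ne^{-\kappa\rho_1}+B\le nd^{-50}$. Lemma~\ref{lem:uniform} now gives (a). A frozen woman has at most as many improving slots as blocked ones, so (b) follows from (T1).

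For (c), let $t$ be the start of the round, and consider the traces provided by Lemma~\ref{lem:traces}. Call a block after time $t/2$ \emph{disturbed} if one of the following happens in it:
\begin{itemize}
\item a proposal is bad, or goes to a woman without a used slot;
\item a man runs out of edges;
\item Stage~1 or a call of \textsc{Advance} ends.
\end{itemize}
By goodness, (T4) and (T5), the first two items account for $O(n/d^3)$ blocks. A call ends after at least $m$ moves of its own, by finishing a chain, or by an abort. An abort follows either $\Lambda$ proposals or a backtrack, and a backtrack needs a bad proposal or a man without edges. So there are $O(n/d^3)$ disturbed blocks in total.

Discard the traces in disturbed blocks. Discard also those containing a woman who is frozen or reserved, or who has received a proposal in the current round. For each $k$ this removes $O(n/d^3)$ traces.

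In an undisturbed block, an improving proposal displaces the woman's partner, who proposes next. Every other proposal is rejected, and the same man proposes next. Consider a remaining trace $b_0,\dots,b_k$. The man $a_0$ who tied at $b_0$ went on to take $b_1$, and for $0<i<k$ the man $a_i$ displaced from $b_i$ went on to take $b_{i+1}$. These women are not frozen and no slot of any $X_i$ has been used since. So their partners have not changed, and conditions 1--3 of an escape route hold. Condition~4 holds because $90K\rho=o(\rho^{3/2})$.

Thus $b_k$ has an escape route and at least $\rho/10$ improving slots. The last women of different traces are different. The number of slots that lead to an open move is therefore at least
\[
\sum_{k=1}^K\Big(\frac{n}{30000\,k\rho}-O\Big(\frac n{d^3}\Big)\Big)\frac{\rho}{10}\ \ge\ \frac{n\ln K}{4\cdot10^5}.
\]
We fix $K$ so that this is at least $Hn$, and apply Lemma~\ref{lem:uniform}.\qed
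\end{proof}

Call a round \emph{regular} if it has fewer than $2d$ backtracks and is not aborted because of its length. Each backtrack uses up one open move, and $2d<m$. So a regular round can be aborted only if it is an initial round and contains a backtrack.

\begin{lemma}\label{lem:regular}
Given the past, a good round is regular with probability at least $1-e^{-d}$.
\end{lemma}
\begin{proof}
A \emph{dry spell} consists of $\lfloor d/2\rfloor$ consecutive proposals, none of which uses an improving slot of an ordinary woman. By Lemma~\ref{lem:rates}(b), a dry spell starts at a given proposal with conditional probability at most $e^{-\rho/5}$. A head is not late when his turn starts. So a turn that ends in a backtrack contains a bad proposal or a dry spell.

The round has $d$ bad proposals with probability at most $(\Lambda\theta)^d$. It has $d$ disjoint dry spells with probability at most $(\Lambda e^{-\rho/5})^d$. If neither happens, there are at most $d$ calls and fewer than $2d$ backtracks. The round then creates at most $d(2m+2d)<d^6/2$ open moves. By Lemma~\ref{lem:rates}(c) and the Chernoff bound, it makes $\Lambda$ proposals with so few open moves with probability at most $e^{-d^6/8}$. The three bounds sum to less than $e^{-d}$.\qed
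\end{proof}

A round is \emph{exceptional} if it is not regular, contains a collision, or makes a man late. A \emph{hit} is a proposal along a slot that was already blocked at the start of the round. Each proposal is a hit with conditional probability at most $2F/N$, with $F$ taken at the start of the round.

\begin{remark}\label{rem:hit}
In a round that is not exceptional, no head runs out of edges and nobody is frozen because of a late man. The first backtrack, if there is one, is therefore caused by a hit. Without a hit, nobody is frozen and the round is not aborted.
\end{remark}

\subsection{The size of the output matching}

The following lemma is the heart of the analysis. We prove it in Section~\ref{sec:rounds}.

\begin{lemma}\label{lem:main}
W.h.p.\ all rounds are good.
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
We take $c=\kappa/(5C)$. By Lemma~\ref{lem:stable}, it suffices to count single people at the end of Stage~2. There are equally many single men and single women.

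Suppose first that Stage~2 reaches time $t_1$. A woman of degree at most $2d$ who has received a proposal is matched. By Lemma~\ref{lem:avoid}(a) and Markov's inequality, w.h.p.\ at most $ne^{-d/(4\rho_1)}$ women of degree at least $d/2$ have no used slot at time $t_1$. Together with~\eqref{eq:deg}, this leaves at most $n\exp(-d/(5C\ln d))$ women single, as required.

Otherwise no chain is left. Every single man was then late at the end of Stage~1, or is the head of a discarded chain. By (T5) there are at most $ne^{-\rho_0/40}$ men of the first kind. Each abort discards at most $\Lambda+1$ chains, so it remains to count aborts. By Lemma~\ref{lem:main}, we need only consider good rounds.

There are at most $N$ rounds, so the expected number of good rounds that are not regular is at most $Ne^{-d}$. There are at most $nd^{-100}$ initial rounds. They take $o(t_0)$ proposals in total, so $\rho\ge2\rho_0/3$ throughout them. By Lemma~\ref{lem:rates}(a), the expected number of collisions in good initial rounds is at most $nd^{-100}\cdot2\Lambda B/N=o(1)$.

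\emph{Case 1: $\rho_0=80\ln n$.} Here $d\ge80C\ln n$, so $Ne^{-d}=o(1)$. By~\eqref{eq:deg} and (T5), no woman has degree more than $2d$, and no man is late until the initial rounds are over. Thus $F=0$ after Stage~1, and w.h.p.\ no initial round is exceptional. By Remark~\ref{rem:hit}, $F$ stays zero during the initial rounds and none of them is aborted. W.h.p.\ all later rounds are regular, so nobody is single.

\emph{Case 2: $\rho_0=d/(C\ln d)$.} At the start of a good initial round we have $F\le ne^{-\kappa\rho_0/2}$. So the expected number of hits in these rounds is at most $ne^{-\kappa\rho_0/2}$. By (T5), at most $ne^{-\rho_0/60}+1$ of them make a man late. Since $ne^{-\kappa\rho_0/2}\ge n^{3/4}$, Remark~\ref{rem:hit} shows that the expected number of aborted good rounds is $O(ne^{-\kappa\rho_0/2})$. By Markov's inequality, w.h.p.\ at most $ne^{-\kappa\rho_0/4}$ chains are discarded. The number of single men is then at most $ne^{-\kappa\rho_0/5}=n\exp(-c\,d/\ln d)$.\qed

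\subsection{Costs of rounds}\label{sec:rounds}

We show that, apart from rare events, the growth of $F$ is paid for by the decrease of $e^{\kappa\rho}$.

\begin{lemma}\label{lem:drift}
Condition on the past at the start of a good round, and let $p$ be the probability that the round is exceptional. The expected increase of $\Phi$ in this round is at most $pBe^{\kappa\rho}$. For an initial round, the bound is $pBe^{\kappa\rho}+d^{23}$.
\end{lemma}
\begin{proof}
Exceptional outcomes contribute at most $pBe^{\kappa\rho}$. By Remark~\ref{rem:hit}, any other increase of $F$ needs a hit. For an initial round, hits contribute at most $\Lambda\cdot(2F/N)\cdot Be^{\kappa\rho}\le d^{23}$, because $\Phi\le n$.

Now let the round not be initial. Let $R$ count its proposals up to and including the first bad one; we stop counting earlier if the round ends or a man runs out of edges. The round needs $m$ new open moves. So $R<m$ requires a bad proposal, a finished chain or a dry spell among the first $m$ proposals. This has probability at most $m\theta+me^{-\rho/5}\le1/2$, and hence $\E R\ge m/2$.

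For $i\le R$, consider the state just before the $i$th proposal. Let $V_i$ be the total weight of the women of the moves after the last open move. Let $W_i$ be the total weight of the women $b_0,\dots,b_{k-1}$ on the route of that open move. A backtrack at this point increases $F$ by at most $V_i+W_i$.

We have $V_1=0$. A proposal that leads to an open move resets $V$ to zero, and this has probability at least $\beta=H/(2d)$. Any other move, at a woman $b$, adds at most $z_b+2$. Let $V$ stay unchanged in all remaining cases, including a bad proposal. By (T1) and Lemma~\ref{lem:uniform}, for $i\le R$,
\[
\E[V_{i+1}-V_i\mid\text{past}]\le-\beta V_i+\frac{1+o(1)}{N}\sum_bz_b(z_b+2)\le-\beta V_i+\frac{4\rho^2}{d}.
\]
Summing over $i\le R$ gives $\E\sum_{i\le R}V_i\le(8\rho^2/H)\,\E R$.

Once the round has made an open move, $W_i\le\rho^{3/2}$ by the definition of a route. Before that $W_i\le2dK$, and this lasts for at most $1/\beta\le d$ proposals in expectation. Since $\rho\to\infty$ and $\E R\ge d^4/2$, we obtain
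\begin{equation}\label{eq:VW}
\E\sum_{i\le R}(V_i+W_i)\le\Big(\frac{8\rho^2}{H}+\rho^{3/2}\Big)\E R+2Kd^2\le\frac{9\rho^2}{H}\,\E R.
\end{equation}

Consider the outcomes that are not exceptional and contain a hit. If the hit is the only bad proposal, then it is proposal $R$ and causes at most one backtrack. So $F$ grows by at most $V_R+W_R$. By~\eqref{eq:VW}, these outcomes contribute at most $(2F/N)(9\rho^2/H)\,\E R$ to the expected growth of $F$. A hit together with a second bad proposal has probability at most $\Lambda^2\theta\cdot2F/N$, and costs at most $B$. These outcomes contribute at most $F/N$. The total contribution is therefore at most
\[
\frac{20}{H}\cdot\frac{F\rho^2\,\E R}{N}=\frac{\kappa}{4}\cdot\frac{F\rho^2\,\E R}{N}.
\]

On the other hand, $R$ proposals decrease $\rho$ by $NR/(t(t+R))\ge\rho^2R/(2N)$. So the factor $e^{\kappa\rho}$ is multiplied by at most $1-\kappa\rho^2R/(4N)$. In expectation, this cancels the contribution above.\qed
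\end{proof}

\noindent\emph{Proof of Lemma~\ref{lem:main}.}
By Lemmas~\ref{lem:typical} and~\ref{lem:traces}, the first condition for goodness w.h.p.\ never fails. Good rounds contain at most $\theta N$ bad proposals in expectation, so w.h.p.\ they contain at most $n/d^3$. It remains to control $\Phi$.

Condition on Stage~1, and assume that (T5) holds at time $t_0$. At the start of Stage~2, \eqref{eq:deg} and (T5) give
\[
\Phi\le e^{\kappa\rho_0}\big(ne^{-d/10}+2d\,ne^{-\rho_0/40}\big)=o(n).
\]
Let $\Phi^*$ be the cost at the start of the first round that is not good, or at the end of Stage~2 if there is no such round. We bound $\E\Phi^*$ by summing Lemma~\ref{lem:drift} over the good rounds.
\begin{itemize}
\item The additional terms of the initial rounds sum to at most $nd^{-100}d^{23}=o(n)$.
\item Collisions contribute at most $N\cdot(2B/N)\cdot B\sqrt n=o(n)$.
\item Rounds that are not regular contribute at most $Ne^{-d}Be^{\kappa\rho_0}=o(n)$.
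\item Among the good rounds that start with $j\le\rho<j+1$, at most $ne^{-j/40}+1$ make a man late. This follows from (T5) at the start of the last of them. Their contribution is at most
\[
\sum_{j=\lfloor\rho_1\rfloor}^{\lfloor\rho_0\rfloor}Be^{\kappa(j+1)}\big(ne^{-j/40}+1\big)=O\big(Bne^{-3\rho_1/160}+B\sqrt n\big)=o(n).
\]
\end{itemize}
Hence $\E\Phi^*=o(n)$, and w.h.p.\ $\Phi^*\le n$. So w.h.p.\ none of the three conditions is ever violated.\qed

\subsection{Tightness of the analysis}\label{sec:tight}

We return to the original ties of size $L$, and consider a more generous proposal process. A woman holds \emph{all} proposals in her best used tie and rejects the others. In a \emph{turn}, a man who is not held proposes down his list until he is held or has no edge left. In the latter case he is \emph{exhausted}. The process stops when every man is held or exhausted.

\begin{lemma}\label{lem:exhausted}
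An exhausted man is single in every stable matching.
\end{lemma}
\begin{proof}
We show by induction on time that no rejected edge lies in a stable matching. Suppose that $b$ rejects $a$. Then she has a proposal from a strictly better man $a'$, who has been rejected by every woman he prefers to $b$. By induction, and since his list is strict, $a'$ is single or worse off than with $b$ in any stable matching containing $(a,b)$. Then $(a',b)$ blocks this matching, a contradiction.\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
Let $T=n\exp(-(1+\varepsilon)d/(\gamma\ln d))$. We may assume that $T\ge1$. Choose $\delta>0$ with $(1-\delta)^{-2}<1+\varepsilon/2$, and put $\sigma=(1-\delta)\gamma\ln d$ and $t^*=\sigma n$.

We first bound the number of held men at a time $t\le t^*$. Put $q=1-t/N$. The proposal in a slot is held exactly if the slot is used and all better slots are unused. This indicator is the difference of two indicators of the kind counted in Lemma~\ref{lem:avoid}(b). Apply that lemma twice for each position in the women's lists. W.h.p., at all such times, the number of held men is at most
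\[
\sum_b\ \sum_{0\le i<\deg b/L}L(1-q)q^{iL}+2\Delta n^{0.9}\ \le\ nq^{-L}\big(1-q^{d+L}\big)+2\Delta n^{0.9}.
\]
Here we used $1-q^L\ge L(1-q)q^{L}$, the convexity of $x\mapsto q^x$, and the fact that the average degree is $d$. We have
\[
q^{-L}=1+O(d^{-\gamma}\ln d)\qquad\text{and}\qquad q^{d+L}\ge(1-o(1))\,d^{-(1-\delta)\gamma}.
\]
So at most $n-n/d$ men are held. If the process stops by time $t^*$, then at least $n/d\ge T$ men are exhausted, and we are done.

Otherwise, consider the first $\lceil n/d\rceil$ turns that start after time $(1-\delta)t^*$. They are over by time $t^*$, since $\delta\sigma\to\infty$. Put $\rho^*=d/((1-\delta)\sigma)$. A proposal can be held only if its slot lies before the woman's first used slot or in her best used tie. By Lemma~\ref{lem:avoid}(b), w.h.p.\ the number of such slots during these turns is at most
\[
n\rho^*+\Delta n^{0.9}+nL=(1+o(1))n\rho^*.
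\]
As long as this bound holds, Lemma~\ref{lem:uniform} shows that each turn ends with an exhausted man with conditional probability at least
\[
\big(1-(1+o(1))\rho^*/d\big)^d=e^{-(1+o(1))\rho^*}.
\]
Up to an event of probability $o(1)$, the number of exhausted men therefore dominates a binomial variable with mean $(n/d)\,e^{-(1+o(1))\rho^*}$. Since $\rho^*\le(1+\varepsilon/2)d/(\gamma\ln d)$, this mean exceeds $T$ by a factor that tends to infinity. By the Chernoff bound, w.h.p.\ at least $T$ men are exhausted. Lemma~\ref{lem:exhausted} completes the proof.\qed

\end{document}
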